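# Exactly Representative Enrollment for Single-Arm Trials from Published Baseline Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-arm trial is often compared with an external cohort whose covariates are known only through a published table of counts. Covariate-adaptive enrollment can match that table, but a cohort with the right margins may still come from the wrong population. We ask whether enrollment can instead deliver a true random sample from the external population. We work under the exponential tilt model behind matching-adjusted indirect comparison, with neither the tilt nor the candidate distribution known. If the table describes $n$ patients, we show that an exactly i.i.d. cohort of $m$ patients can be enrolled if and only if $m\le n$. Our rule, replica enrollment, decides on each candidate at arrival and is exact at every sample size. It screens $\Gamma m+o(n)$ candidates on average, where $\Gamma m$ is the cost of rejection sampling with both populations known, and the constant $\Gamma$ cannot be improved. One-sample tests therefore keep their exact size and power without weighting. In contrast, the published mean of a continuous covariate does not allow exact enrollment of even one patient.

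## 1. Introduction

Single-arm trials (SATs) rely on external controls (ECs) for their comparator, and the EC covariates are often available only as marginal summaries. Matching-adjusted indirect comparison (MAIC) weights the trial patients to match these summaries (Signorovitch et al., 2012). The weights recover the whole external population when it is an exponential tilt of the trial population, whatever the outcome model (Zhao and Percival, 2017). The guarantee is asymptotic, and the weights reduce the effective sample size.

Xin et al. (2026) move the adjustment to recruitment. Their covariate-adaptive enrollment (CAE) uses a biased coin to keep the cumulative imbalance from the published summaries bounded in probability. Their survival theory assumes that the external proportion of every stratum is given. When only margins are given, balance leaves the joint distribution of the cohort undetermined, and the coin can select the wrong one. A related shift occurs in covariate-adaptive randomization with unequal allocation (Liu et al., 2025). Recent designs remove it asymptotically for a known allocation ratio (Fang and Ma, 2026; Tao and Zhang, 2026).

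We ask whether a published table is enough to enroll an exact random sample from the external population, and how much screening this requires. Our starting point is the classical fact that a sample can be regenerated from a sufficient statistic (Halmos and Savage, 1949). Axelrod et al. (2022) use it to enlarge samples approximately. The relevant law here is that of a random sample conditioned on its margins. Deville (1991) adopts such a law as a model for quota surveys, and Mano and Takayama (2021) sample from it when the base distribution is known. In a trial, the base distribution is unknown and patients cannot be recalled after they are turned away.

The closest sampling methods cover other cases. Resampling with an estimated density ratio gives asymptotic guarantees (Thams et al., 2021; Guo and Shah, 2023). Jiang et al. (2026) study the number of draws needed to select an exact sample from a stream, for a target law specified in advance. Our target depends on the unknown law of the stream itself, as in a Bernoulli factory (Keane and O'Brien, 1994). We borrow two ideas from that literature. One is to repeat an attempt whose output is proportional to the target (Dughmi et al., 2017). The other is to sample from a lower envelope first and correct the remainder later (Nacu and Peres, 2005).

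We obtain three results. First, a completeness argument identifies all exact rules and shows that the trial can be as large as the EC cohort but no larger. Second, and this is the main result, we construct an exact rule that knows neither population and attains the optimal screening cost to first order. Third, we show that exactness is impossible when the summary is the mean of a continuous covariate.

Section 2 gives a motivating design. Section 3 describes the rule, and Section 4 states its guarantees. Section 5 discusses limitations. All proofs are in the appendix.

## 2. A Two-Factor Trial Design Using Published Margins

Consider two binary prognostic factors that are independent in both populations. Each has prevalence 0.6 among candidates and 0.5 in the external population, so the tilt model holds. Call a patient concordant if the two factors agree. The concordant proportion is 0.52 among candidates and 0.50 externally.

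Apply CAE with target $(0.5,0.5)$ and the acceptance probabilities from the two-factor simulations of Xin et al. (2026). These are 0.9, 0.6 and 0.3 for a candidate who would reduce, preserve or increase the imbalance.

**Proposition 2.1.** *In this design, the enrolled margins converge almost surely to their targets, but the concordant proportion converges to 0.52. The limit is the same after MAIC weighting.*

Ordinary enrollment followed by MAIC gives the correct limit 0.50. The coin has thus introduced a persistent bias for outcomes with an interaction between the factors, and later weighting cannot remove it.

The coin screens about 2.22 candidates per enrolled patient. Rejection sampling with both populations known would screen $0.25/0.16\approx1.56$. The rule below has no bias at any sample size and attains 1.56 asymptotically.

## 3. Replica Enrollment and Subsequent Analysis

### 3.1. Enrollment Using Published Counts

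A patient's record contains a stratum $s\in\{1,\dots,J\}$, which gives the joint levels of the reported factors. It also contains any other variables, such as unreported covariates and potential event and censoring times. Stratum $j$ has a feature vector $b_j\in\mathbb Z^k$, for example its category indicators. After an affine recoding, we assume that $k\ge1$ and that the differences $b_j-b_l$ generate $\mathbb Z^k$.

Candidate records are i.i.d. from $P$, with stratum probabilities $p_j>0$. The EC cohort is an independent sample of size $n$ from $Q_\theta$, where

$$
\frac{dQ_\theta}{dP}=\frac{\exp(\theta^\top b_s)}{\varphi(\theta)},\qquad
\varphi(\theta)=\sum_jp_j\exp(\theta^\top b_j),\qquad \theta\in\mathbb R^k. \tag{3.1}
$$

The *total* of a group of patients is the sum of their feature vectors. The publication reports $n$ and the total $T$ of the EC cohort.

An enrollment rule uses $n$, $T$, the strata seen so far and independent random numbers. It enrolls or turns away each candidate before the next arrives. It stops with $m$ patients after screening an almost surely finite number $N$ of candidates.

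The rule is **exact at $P$** if, for every $\theta$, the enrolled records in order of entry are i.i.d. from $Q_\theta$. This probability includes the sampling of the EC cohort.

Let $Z_B(a)$ be the probability that $B$ candidates have total $a$, and call $a$ attainable if $Z_B(a)>0$. Let $H^{B,a}$ be the conditional law of their strata given that total. Tilting $p$ leaves $H^{B,a}$ unchanged, but $H^{B,a}$ does depend on the unknown associations between factors.

Given $T=t$, there is a *naive rule*. Observe batches of $n$ candidates until one has total $t$. Then, for each of its first $m$ entries in turn, wait for a candidate in that stratum and enroll them. This rule is exact, but it needs exponentially many batches under covariate shift. Even its waiting stage is inefficient, with a limiting cost of 4.34 candidates per patient in the design of Section 2.

### 3.2. The Replica Rule

Replica enrollment divides the cohort into blocks and first draws the total of each block. It then builds each block from the strata observed while the preceding block was enrolled. The same candidates thereby serve both as patients and as information about $p$.

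Fix $T=t$ and put $\mu_n=t/n$. If $n\le2$ or $\mu_n$ is on the boundary of the convex hull of the $b_j$, use the naive rule. Otherwise set

$$
r=\lceil n/\log n\rceil,\qquad K=\lceil\sqrt{\log n}\,\rceil,\qquad w=\sqrt n\log n,\qquad \delta=n^{-1/4}.
$$

Choose block sizes $B_1\le\dots\le B_K$ that sum to $n$ and differ by at most one.

A *pool* is a set of units with stratum counts $\nu\in\mathbb N^J$. It has size $|\nu|$, proportions $\bar\nu=\nu/|\nu|$ and total $S(\nu)=\sum_j\nu_jb_j$. We write $\|\cdot\|$ for the maximum norm. Candidates are turned away unless a step says to enroll them.

**Pilot.** Observe $r$ candidates and let $\hat p_j$ be one plus the count in stratum $j$, divided by $r+J$. Let $\hat q_j\propto\hat p_j\exp(\hat\theta^\top b_j)$ be the unique tilt with feature mean $\mu_n$. A *filter* passes a candidate in stratum $j$ with probability

$$
\exp\bigl(\hat\theta^\top b_j-\max_l\hat\theta^\top b_l\bigr).
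$$

A *filtered draw* is the next candidate to pass. Its stratum has law $\tilde p_j\propto p_j\exp(\hat\theta^\top b_j)$, which is a tilt of $p$ however inaccurate the pilot may be. Call a pool $y$ of size $r$ *typical* if

$$
\|\bar y-\hat q\|\le\delta,\qquad \|S(y)-r\mu_n\|\le2w.
$$

**Attempt.** An attempt tries to extract a block of size $B$ and total $a$ from a pool $\nu$ of $B+r$ filtered draws. For a uniformly chosen subset $y$ of size $r$, define

$$
W_a(\nu)=\Pr\{y\text{ is typical},\ S(\nu-y)=a\},\qquad
W_a^*(\sigma)=\max_{|\nu'|=B+r,\ S(\nu')=\sigma}W_a(\nu').
$$

The attempt succeeds with probability $W_a(\nu)/W_a^*(S(\nu))$, where $0/0=0$. On success, it draws $y$ conditionally on the displayed event and returns $z=\nu-y$.

**Backup.** The backup for $(B,a)$ repeats the following round until it returns a block. Take a new pilot and a new pool, and make an attempt with them. If the attempt fails, observe $B$ unfiltered candidates and return their counts if their total is $a$.

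The rule has four steps and stops as soon as $m$ patients are enrolled.

**Step 1: Filter.** Take a pilot. Its filter is used everywhere outside the backups.

**Step 2: Block totals.** Consider vectors $\mathbf a=(a_1,\dots,a_K)$ of totals that sum to $t$. Call $\mathbf a$ *central* if $\|a_i-B_i\mu_n\|\le w$ for every $i$. For a pool $\nu$ of size $n+r$, partition it at random into groups of sizes $B_1,\dots,B_K,r$. Let $h_\nu(\mathbf a)$ be the probability that the first $K$ groups have totals $\mathbf a$. For central $\mathbf a$, put

$$
g_0(\mathbf a)=\min\left\{\frac{h_\nu(\mathbf a)}{W_t(\nu)}:\ |\nu|=n+r,\ W_t(\nu)>0\right\}.
$$

Set $g_0(\mathbf a)=0$ if $\mathbf a$ is not central or the set is empty. Let $g=g_0/\max\{1,\sum_{\mathbf a}g_0(\mathbf a)\}$.

Take a pool $y$ of $r$ filtered draws. If it is typical, select each $\mathbf a$ with probability $g(\mathbf a)$. We call this the *fast branch*.

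If nothing has been selected, obtain $z$ from the backup for $(n,t)$ and put $\nu=y+z$. Select $\mathbf a$ with probability proportional to the nonnegative weight

$$
h_\nu(\mathbf a)-W_t(\nu)g(\mathbf a). \tag{3.2}
$$

If this $\mathbf a$ is not central, choose a uniform ordering of $\nu$ among those whose first $K$ blocks have totals $\mathbf a$. Enroll its first $m$ strata by waiting, and stop. Whenever the selected $\mathbf a$ is central, carry out Steps 3 and 4 for $i=1,\dots,K$.

**Step 3: Block counts.** Form a pool of size $B_i+r$ from the $B_{i-1}$ filtered draws made in Step 4 of the previous block and enough new filtered draws. Here $B_0=0$. Make an attempt for $(B_i,a_i)$, and use the backup if it fails. Call the result $z_i$.

**Step 4: Enrollment.** Write $B=B_i$ and order $z_i$ uniformly as $x_1,\dots,x_B$. The last $R=\lfloor\sqrt B\rfloor$ positions form a reserve. Attach the stratum $y_v$ of a filtered draw to each reserve position $v$, giving it a pair $(x_v,y_v)$.

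For $v=1,\dots,B-R$, make a filtered draw with stratum $y_v$, and write $(x_v,y_v)=(j,l)$.

- If $j=l$, enroll the candidate.
- If $j\ne l$, let $c_{jl}$ and $c_{lj}$ count the reserve pairs equal to $(j,l)$ and $(l,j)$. With probability $\min\{1,c_{lj}/(c_{jl}+1)\}$, exchange pair $v$ with a uniformly chosen reserve pair $(l,j)$ and enroll the candidate.
- If $j\ne l$ and no exchange occurs, record a *miss*. Turn the candidate away, wait for an unfiltered candidate in stratum $j$, and enroll them.

Finally, fill the reserve positions in order by waiting for their current strata $x_v$. The enrolled strata are then the final sequence $x_1,\dots,x_B$.

All probabilities used by the rule can be computed without knowing $P$ or $\theta$.

### 3.3. Analysis after Replica Enrollment

The analyst treats the cohort as a random sample from the external population. No weights or design-specific variance estimators are needed. For a survival endpoint, the ordinary one-sample log-rank test applies under its usual conditions. Because the order of entry is also exact, the same is true of designs with interim looks at fixed patient counts, such as that of Simon (1989).

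## 4. Theoretical Guarantees

We first characterize exact rules. We then give the guarantees for replica enrollment and show that they do not extend to continuous summaries.

### 4.1. Exact Representativeness of the SAT Cohort

**Theorem 4.1 (Exact Rules).** *Fix $P$, and allow the rule to depend on it.*

*(i) If $m>n$, no rule is exact at $P$.*

*(ii) If $m\le n$, a rule is exact at $P$ if and only if, given each attainable $T=t$, the enrolled strata are distributed as the first $m$ coordinates of $H^{n,t}$.*

When $m=n$, an exact rule must therefore reproduce every published count. Perfect balance is necessary, and the theorem also prescribes all the remaining randomness. The three evaluations of Xin et al. (2026) have $(m,n)=(100,139)$, $(150,200)$ and $(135,222)$, so the restriction $m\le n$ is a natural one in this setting.

### 4.2. Optimal Screening under Replica Enrollment

The publication is available at the design stage, so we measure cost conditionally on $T$.

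**Assumption 4.1 (Interior Target).** The law $P$ and the features are fixed. The attainable totals $t_n$ satisfy $t_n/n\to\mu$, where $\mu$ is an interior point of the convex hull of the $b_j$.

Let $q$ be the tilt of $p$ with feature mean $\mu$, and define

$$
\Gamma=\max_j q_j/p_j.
$$

Under (3.1), the assumption holds along almost every sequence of EC patients, and $q$ is the external stratum distribution. Rejection sampling with $p$ and $q$ known screens $\Gamma m$ candidates on average.

**Theorem 4.2 (Exact Enrollment at the Optimal Cost).**

*(i) For all $m\le n$, replica enrollment is exact at every $P$.*

*(ii) Under Assumption 4.1, replica enrollment satisfies*

$$
\mathbb E(N\mid T=t_n)\le\Gamma m+o(n)\qquad\text{uniformly in }m\le n.
$$

*(iii) Under Assumption 4.1, every rule that is exact at $P$, including one that knows $P$, satisfies*

$$
\mathbb E(N\mid T=t_n)\ge\{\Gamma-o(1)\}m.
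$$

Thus, when $m$ and $n$ are of the same order, knowledge of both populations would save nothing to first order. In particular, when there is no covariate shift, the fraction of candidates turned away tends to zero.

**Corollary 4.1.** *Use replica enrollment.*

*(i) Every statistic of the ordered trial records has the law it would have under i.i.d. sampling from $Q_\theta$. Every one-sample test has the corresponding size and power exactly.*

*(ii) Suppose that $m=n$ and that, within each stratum, the observed data have the same law in the SAT and the EC. Let $f_{SAT}$ and $f_{EC}$ be the same real statistic computed on the two cohorts. Then $f_{SAT}-f_{EC}$ is symmetric about zero. If the variances are finite,*

$$
\operatorname{Var}(f_{SAT}-f_{EC})=2\,\mathbb E\operatorname{Var}(f_{EC}\mid T)\le2\operatorname{Var}(f_{EC}).
$$

**Remark 4.1.** Part (ii) includes the sampling error of the external benchmark. It applies, for example, to a difference of Kaplan–Meier estimates when the censoring laws also agree. Under this null hypothesis, the difference is exactly unbiased and no more variable than with two independent arms of size $n$.

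### 4.3. Continuous Covariate Summaries

Replace the stratum by a covariate $X\in[0,1]$. Let $dQ_\theta/dP\propto e^{\theta X}$, and let $T$ be the sum of the EC covariates. This sum is still sufficient for $\theta$, but the unknown candidate law now prevents exactness.

**Proposition 4.1.** *Let $n\ge2$. No single rule is exact at every $P$ under which $X$ has a positive, infinitely differentiable density on $[0,1]$, even when $m=1$.*

## 5. Discussion

Under the MAIC model, a table of counts for $n$ patients is enough to recruit a random sample of $n$ patients from the same population, and no more. To first order, this needs no more screening than if both populations were known.

Replica enrollment shows what is attainable, but it is not yet a practical protocol. Its constants were chosen for the proof, and the $o(n)$ overhead should not be expected to be small for a few hundred patients. Its probabilities are finite sums over contingency tables, which we have not tried to compute efficiently, and we report no simulations. The exactness proof holds for any choice of $r$, $w$, $\delta$ and block sizes, so these can be tuned without affecting validity. The optimal cost when $m=o(n)$ remains open.

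Unlike CAE, the rule turns some candidates away with certainty. Exactness concerns records in order of entry and does not cover calendar times, so administrative censoring at a common date needs separate treatment. Finally, model (3.1) excludes unmeasured confounding, which the design does not address.

## Appendix A. Supporting Proofs

We use Hoeffding's (1963) inequality in the following form. A proportion in a sample of size $L$, drawn with or without replacement, differs from its mean by more than $x$ with probability at most $2e^{-2Lx^2}$.

### A.1. Proof of Proposition 2.1

The centered feature $u$ is $\pm v_1$ for concordant candidates and $\pm v_2$ for the others, where $v_1=(1,1)/2$ and $v_2=(1,-1)/2$. The imbalance is $D=d_1v_1+d_2v_2$ with integers $d_1,d_2$.

For finitely supported rational features and an interior rational target, Theorem 5.1 of Xin et al. (2026) gives $\|D_N\|_2=O(\log N)$ almost surely, provided that

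$$
\frac{2p_{\rm avg}\|\mathbb Eu\|_2}{c_*}<\Delta p<2\min(p_{\rm avg},1-p_{\rm avg}),\qquad
c_*=\inf_{\|v\|_2=1}\mathbb E|v^\top u|.
$$

Here $p_{\rm avg}=\Delta p=0.6$, $\|\mathbb Eu\|_2=0.2/\sqrt2$ and $c_*=0.48/\sqrt2$. The condition reads $0.5<0.6<0.8$.

A concordant candidate would change $\|D\|_2^2$ by $(1\pm2d_1)/2$. The acceptance probability is therefore 0.9 if the candidate reduces $|d_1|$ and 0.3 otherwise. Let $I_N$ and $O_N$ count these two kinds among the first $N$ candidates. By the martingale strong law, the numbers enrolled are $0.9I_N+o(N)$ and $0.3O_N+o(N)$.

These two numbers differ by $|d_1|=o(N)$, so their sum is $0.45(I_N+O_N)+o(N)$. The same argument applies to discordant candidates. Both groups are enrolled at rate 0.45, and the concordant proportion tends to 0.52.

The enrolled cell proportions thus have a positive limit with the target margins. The fitted MAIC tilt tends to zero and leaves this limit unchanged. ∎

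### A.2. Proof of Theorem 4.1

Condition on the EC data, all candidate strata and the rule's random numbers. The enrolled indices are then fixed. Their records are independent with laws $P(\cdot\mid s)=Q_\theta(\cdot\mid s)$. Exactness is therefore equivalent to exactness of the enrolled strata.

Let $\kappa_t(x)$ be the probability of enrolling the sequence $x\in\{1,\dots,J\}^m$ given $T=t$. Write $p(x)=\prod_vp_{x_v}$, and let $S(x)$ be the total of $x$. Exactness says that, for all $x$ and $\theta$,

$$
\varphi(\theta)^{m-n}\sum_tZ_n(t)\kappa_t(x)e^{\theta^\top t}=p(x)e^{\theta^\top S(x)}. \tag{A.1}
$$

Distinct exponentials are linearly independent, and $\varphi$ contains at least two of them. If $m>n$, the left side is either zero or contains at least two exponentials with positive coefficients. This proves (i).

If $m\le n$, multiply (A.1) by $\varphi(\theta)^{n-m}$ and compare coefficients. The identity is equivalent to

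$$
\kappa_t(x)=p(x)Z_{n-m}(t-S(x))/Z_n(t).
$$

This is the law of the first $m$ coordinates of $H^{n,t}$. ∎

### A.3. Exactness of Replica Enrollment

Fix $t$ and the pilot of Step 1. The purpose of each draw is decided before the draw is made. Each filtered draw therefore has law $\tilde p$ independently of the past.

**Lemma A.1.** *Let $a$ be attainable for size $B$. Conditionally on success, an attempt on $B+r$ i.i.d. filtered draws returns the counts of a sample from $H^{B,a}$. The backup terminates almost surely and returns counts with the same law.*

*Proof.* A uniformly chosen subset $y$ of size $r$ and its complement $z$ are independent multinomial vectors. The attempt returns $z$ and leaves $y$ with probability

$$
\operatorname{Mult}_B(z;\tilde p)\,1\{S(z)=a\}\times
\frac{\operatorname{Mult}_r(y;\tilde p)\,1\{y\text{ typical}\}}{W_a^*(a+S(y))}.
$$

The second factor does not involve $z$. Summing over $y$ proves the first claim, since $\tilde p$ is a tilt of $p$.

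The unfiltered batch in a backup round also has an output law proportional to the target, and it succeeds with positive probability. The rounds are i.i.d., which proves the second claim. ∎

**Lemma A.2.** *The vector $\mathbf a$ selected in Step 2 has the law of the block totals under $H^{n,t}$. Given a noncentral $\mathbf a$, the first $n$ entries of the ordering chosen there have law $H^{n,t}(\cdot\mid\mathbf a)$.*

*Proof.* Consider an ideal experiment with a sequence $x\sim H^{n,t}$ and $r$ independent filtered draws. Let $\nu$ be their pooled counts. Given $\nu$, the concatenated sequence is uniform among orderings whose first $n$ entries have total $t$. Put $h_\nu^+=\sum_{\mathbf a}h_\nu(\mathbf a)$. Given $\nu$, the block totals have law $h_\nu(\mathbf a)/h_\nu^+$, and the last $r$ entries are typical with probability $W_t(\nu)/h_\nu^+$.

In Step 2, imagine that an independent $z$ is also drawn when the fast branch is used. By Lemma A.1, $(y,z)$ then has its ideal law. Given $\nu$, the fast branch selects $\mathbf a$ with probability $W_t(\nu)g(\mathbf a)/h_\nu^+$. The remaining probability is the sum of the weights (3.2), divided by $h_\nu^+$.

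Adding the two branches gives $\Pr(\mathbf a\mid\nu)=h_\nu(\mathbf a)/h_\nu^+$. Thus $(\nu,\mathbf a)$ has its ideal joint law. For noncentral $\mathbf a$, the rule draws the ordering from its ideal conditional law given $(\nu,\mathbf a)$. ∎

**Lemma A.3.** *Run Step 4 with block counts $z$. Given $z$ and the counts of the $B$ filtered draws, the enrolled strata are a uniform ordering of $z$. Given $z$, each position has miss probability at most*

$$
J^2\bigl(\|\bar z-\tilde p\|+B^{-1/4}\bigr).
$$

*Proof.* We may regard $y_1,\dots,y_B$ as drawn in advance, since a nonreserve pair is untouched before its own step. The pairs $(x_v,y_v)$ are exchangeable. Their arrangement is therefore uniform given their multiset.

At step $v$, an exchange with a specified reserve pair $(l,j)$ has probability

$$
\min\{1/c_{lj},\,1/(c_{jl}+1)\}.
$$

The reverse exchange has the same probability. Each step is thus a symmetric Metropolis move and preserves the uniform arrangement. It also preserves the multiset of pairs, which determines both count vectors. The first claim follows.

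Before step $v$, the pairs still have their initial joint law. Let $U_{jl}$ count the pairs $(j,l)$ in position $v$ and the reserve together. By exchangeability, the miss probability is

$$
\sum_{j\ne l}\frac{\mathbb E(U_{jl}-U_{lj})_+}{R+1}
=\sum_{j<l}\frac{\mathbb E|U_{jl}-U_{lj}|}{R+1}.
$$

Each difference is a sum of $R+1$ terms in $[-1,1]$. Their common mean is $\bar z_j\tilde p_l-\bar z_l\tilde p_j$, which is at most $\|\bar z-\tilde p\|$ in absolute value. Their covariances are nonpositive, because the $x_v$ are sampled without replacement and the $y_v$ are independent. Each summand above is therefore at most $\|\bar z-\tilde p\|+(R+1)^{-1/2}$. ∎

**Proof of Theorem 4.2(i).** It suffices to let the rule run to $n$ patients. Every step terminates almost surely. The naive rule produces $H^{n,t}$ by construction, and Lemma A.2 covers noncentral totals.

Fix a central $\mathbf a$. We show by induction that, given the enrolled strata of the earlier blocks, the pool in Step 3 for block $i$ is multinomial with probabilities $\tilde p$. This is clear for $i=1$.

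Suppose that it holds for $i$, and condition on the earlier blocks. By Lemma A.1, $z_i$ has the count law of $H^{B_i,a_i}$. The counts of the filtered draws in Step 4 are multinomial and independent of $z_i$. By Lemma A.3, the enrolled sequence is a uniform ordering of $z_i$ given both. It therefore has law $H^{B_i,a_i}$ and is independent of those counts. This proves the claim for $i+1$.

Given $\mathbf a$, the blocks are thus independent with laws $H^{B_i,a_i}$. Their joint law is $H^{n,t}(\cdot\mid\mathbf a)$. By Lemma A.2, the enrolled strata have law $H^{n,t}$ for every pilot. Theorem 4.1 completes the proof. ∎

**Proof of Corollary 4.1.** Part (i) restates exactness. In part (ii), given $T=t$, the two cohorts are independent and both have stratum law $H^{n,t}$. Their observed data are therefore conditionally i.i.d. This gives the symmetry and the variance identity. ∎

### A.4. Totals in a Random Partition

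From here through Section A.5, Assumption 4.1 holds, $t=t_n$ and $n$ is large. The cost bound rests on the following fact: among pools with the same total, the law of the group totals is insensitive to small changes in composition.

The map $Au=(\sum_ju_j,\sum_ju_jb_j)$ takes $\mathbb Z^J$ onto $\mathbb Z^{1+k}$, so it has an integer right inverse $A^+$. For $e\in\mathbb R^J$ and $\gamma\in\mathbb Z^{1+k}$, define

$$
[e]_\gamma=\lfloor e\rfloor+A^+(\gamma-A\lfloor e\rfloor).
$$

This integer vector satisfies

$$
A[e]_\gamma=\gamma,\qquad \|[e]_\gamma-e\|\le C(1+\|\gamma-Ae\|), \tag{A.2}
$$

where $C$ depends only on the features.

**Lemma A.4.** *Fix $c>0$. Let $\nu$ be a pool of size $M\le2n$ with $\min_j\nu_j\ge cr$. Let the group sizes $L_1,\dots,L_G\ge r$ sum to $M$. Let $a_1,\dots,a_G\in\mathbb Z^k$ sum to $S(\nu)$, with $\|a_i-L_i\mu_n\|\le2w$. Write $h_\nu$ for the probability that a random partition into these groups has these totals. The following statements hold uniformly.*

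*(i) For large $n$, $h_\nu\ge\exp(-n^{0.1})$.*

*(ii) If $\nu'$ is another such pool with the same size and total, and $\|\bar\nu'-\bar\nu\|\le4\delta$, then $h_{\nu'}/h_\nu\to1$.*

*Proof.* Let $\lambda$ denote a fixed power of $\log n$, which may increase from line to line. We have $G\le2\log n$ and

$$
e_{ij}:=L_i\nu_j/M\ge n/\lambda.
$$

A table $u=(u_{ij})$ with row sums $L_i$ and column sums $\nu_j$ has probability

$$
\Pr(u)=\frac{\prod_iL_i!\prod_j\nu_j!}{M!\prod_{i,j}u_{ij}!}.
$$

Put $d=u-e$ and suppose that $\|d\|\le2n^{0.6}$. Since $\sum d_{ij}=0$, Taylor expansion gives

$$
\sum u_{ij}\log\frac{u_{ij}}{e_{ij}}=\sum\frac{d_{ij}^2}{2e_{ij}}+O(\lambda n^{-0.2}).
$$

Also, $\sum|\log(u_{ij}/e_{ij})|\le\lambda n^{-0.4}$. Stirling's formula now yields

$$
\Pr(u)=\{1+o(1)\}\,C_\nu\exp\Bigl(-\sum\frac{d_{ij}^2}{2e_{ij}}\Bigr),\qquad
C_\nu^2=\frac{\prod_i(2\pi L_i)\prod_j(2\pi\nu_j)}{2\pi M\prod_{i,j}(2\pi e_{ij})}, \tag{A.3}
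$$

and $C_\nu\ge e^{-\lambda}$.

For (i), take rows $u_i=[e_i]_{(L_i,a_i)}$ for $i<G$, and determine the last row from the column sums. This table has the required sizes and totals. By (A.2), $\|d\|\le\lambda\sqrt n$, so its entries are positive. Equation (A.3) gives $h_\nu\ge e^{-\lambda}\ge\exp(-n^{0.1})$.

For (ii), let $e'$ correspond to $\nu'$, so that $A(e_i'-e_i)=0$. Put

$$
\Delta_i=[e_i'-e_i]_0\quad(i<G),\qquad \Delta_G=\nu'-\nu-\sum_{i<G}\Delta_i.
$$

The map $u\mapsto u+\Delta$ is injective, preserves the size and total of every row, and changes the column sums to $\nu'$. It changes each deviation $d_{ij}$ by at most $\lambda$. Both $e_{ij}'/e_{ij}$ and $C_{\nu'}/C_\nu$ equal $1+O(\lambda\delta)$.

When $\|d\|\le n^{0.6}$, the image has positive entries and the exponent in (A.3) changes by at most

$$
\lambda(n^{0.2}\delta+n^{-0.4})=o(1).
$$

By Hoeffding's inequality, the remaining tables have total probability at most $\lambda e^{-n^{0.2}}$. This is $o(h_\nu)$ by (i). Hence $h_{\nu'}\ge\{1-o(1)\}h_\nu$, and symmetry finishes the proof. ∎

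### A.5. Screening Cost

Call a pilot *good* if $\|\hat p-p\|\le n^{-1/2}(\log n)^{3/4}$. By Hoeffding's inequality, this has probability tending to one.

The parameter of a tilt is continuous in the positive base distribution and the interior target mean. Uniformly over good pilots, $\hat\theta$ therefore converges, both $\hat q$ and $\tilde p$ tend to $q$, and

$$
\|\tilde p-\hat q\|=O(\|\hat p-p\|)=o(w/n).
$$

Since $\hat q$ has feature mean $\mu_n$, Chebyshev's inequality shows that a pool $\nu$ of $L\in[r,2n]$ filtered draws satisfies

$$
\|\bar\nu-\hat q\|\le\delta/2,\qquad \|S(\nu)-L\mu_n\|\le w \tag{A.4}
$$

with probability $1-o(1)$. We apply Lemma A.4 with $c=\min_jq_j/2$. Note that every $B_i\ge r$ for large $n$, and that $r\delta^2\ge\sqrt n/\log n$.

**Lemma A.5.** *Uniformly over good pilots, $r\le B\le n$ and $\|a-B\mu_n\|\le w$, an attempt succeeds and returns $z$ with $\|\bar z-\hat q\|\le2\delta$ with probability $1-o(1)$. For these $(B,a)$, the backup screens $O(B)$ candidates on average.*

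*Proof.* Suppose that the pool $\nu$ satisfies (A.4). Let $h_\nu$ be the probability that a random split into sizes $(B,r)$ has totals $(a,S(\nu)-a)$. Lemma A.4 applies to this split.

On that event, the second group $y$ satisfies $\|S(y)-r\mu_n\|\le2w$. It can fail to be typical only if $\|\bar y-\bar\nu\|>\delta/2$. Consequently,

$$
W_a(\nu)\ge h_\nu-2Je^{-r\delta^2/2}=\{1-o(1)\}h_\nu.
$$

Let $\nu'$ be any pool with the same size and total. If $\|\bar\nu'-\hat q\|\le2\delta$, then $W_a(\nu')\le h_{\nu'}=\{1+o(1)\}h_\nu$. Otherwise, there is a coordinate in which every typical subset differs from $\bar\nu'$ by more than $\delta$. In that case $W_a(\nu')\le2e^{-2r\delta^2}\le h_\nu$.

The success probability therefore tends to one. On success,

$$
\|\bar z-\hat q\|\le\frac{(B+r)\delta/2+r\delta}{B}\le2\delta.
$$

Every filter passes some stratum with certainty. A filtered draw thus screens at most $1/\min_jp_j$ candidates on average, whatever the pilot. Each backup round has mean cost $O(B)$ and success probability $1-o(1)$. Wald's identity gives the last claim. ∎

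**Lemma A.6.** *Step 2 uses the fast branch with probability $1-o(1)$.*

*Proof.* Fix a good pilot. By (A.4), $y$ is typical with probability tending to one. It remains to show that $\sum_{\mathbf a}g_0(\mathbf a)\ge1-o(1)$.

For a pool $z$ of size $n$ and total $t$, let $h_z(\mathbf a)$ be the law of the totals in a random partition into the $K$ blocks. Take $z^*=[n\hat q]_{(n,t)}$, which is within $O(1)$ of $n\hat q$. The set defining $g_0$ is nonempty, since it includes $\nu=z^*+y$ for any typical $y$. We claim that

$$
\frac{h_\nu(\mathbf a)}{W_t(\nu)}\ge\{1-o(1)\}h_{z^*}(\mathbf a) \tag{A.5}
$$

uniformly over central $\mathbf a$ and pools $\nu$ with $W_t(\nu)>0$.

Such a pool contains a typical subset with total $S(\nu)-t$. Hence $\min_j\nu_j\ge cr$ and $\|S(\nu)-t-r\mu_n\|\le2w$. Lemma A.4(i) gives

$$
h_\nu^+\ge h_\nu(\mathbf a)\ge\exp(-n^{0.1}).
$$

If $\|\bar\nu-\hat q\|>2\delta$, then $W_t(\nu)\le2e^{-2r\delta^2}$. The left side of (A.5) is then at least one.

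Suppose instead that $\|\bar\nu-\hat q\|\le2\delta$. Let $z$ be a uniform subset of $\nu$ of size $n$. Since $W_t(\nu)\le h_\nu^+$,

$$
\frac{h_\nu(\mathbf a)}{W_t(\nu)}\ge\frac{h_\nu(\mathbf a)}{h_\nu^+}
=\mathbb E\{h_z(\mathbf a)\mid S(z)=t\}.
$$

The conditional probability that $\|\bar z-\bar\nu\|>\delta$ is at most $2Je^{-2n\delta^2}/h_\nu^+=o(1)$. Outside this event, $\|\bar z-\bar z^*\|\le4\delta$, and Lemma A.4(ii) gives $h_z(\mathbf a)=\{1+o(1)\}h_{z^*}(\mathbf a)$. This proves (A.5).

Under $h_{z^*}$, the total of block $i$ has mean $B_i\mu_n$ and coordinate variances $O(B_i)$. Noncentral vectors therefore have probability $O(n/w^2)=o(1)$. Taking the minimum in (A.5) and summing over central $\mathbf a$ proves the lemma. ∎

**Proof of Theorem 4.2(ii).** Each nonreserve position in Step 4 makes one filtered draw and enrolls one patient. There are at most $m$ such draws. Given the pilot, each screens $\max_j\tilde p_j/p_j$ candidates on average. This quantity is at most $1/\min_jp_j$ and tends to $\Gamma$ on good pilots. These draws contribute at most $\{\Gamma+o(1)\}m$.

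We bound all other costs by letting the rule run to $n$ patients. Each filtered draw or wait has conditional mean cost at most $1/\min_jp_j$.

- The pilot, the pool $y$ in Step 2, the new draws in Step 3 and the reserves cost $O(Kr+n/K+\sqrt{nK})=o(n)$.
- The rest of Step 2 has conditional mean cost $O(n)$ by Lemma A.5. It is needed with probability $o(1)$ by Lemma A.6.
- Each pool in Step 3 is multinomial, as shown in Section A.3. By Lemma A.5, block $i$ needs its backup with probability $o(1)$, uniformly in $i$, and at mean cost $O(B_i)$. These backups cost $o(n)$ in total.
- Lemma A.5 also shows that $\|\bar z_i-\tilde p\|$, which is at most one, tends to zero in probability uniformly in $i$. By Lemma A.3, the expected number of misses is $o(n)$.

These bounds include the event that the pilot is not good, because that event has probability $o(1)$ and the backups take their own pilots. Summing them proves (ii). ∎

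**Proof of Theorem 4.2(iii).** Let $z$ be the counts under $H^{n,t}$. Lemmas A.1 and A.5, applied with $(B,a)=(n,t)$, show that $\mathbb E\bar z\to q$.

By Theorem 4.1 and exchangeability, an exact rule enrolls $m\,\mathbb E\bar z_j$ patients in stratum $j$ on average, given $T=t$. By Wald's identity, it screens $p_j\,\mathbb E(N\mid T=t)$ candidates in that stratum on average. Hence

$$
\mathbb E(N\mid T=t)\ge m\max_j\frac{\mathbb E\bar z_j}{p_j}=\{\Gamma-o(1)\}m.
$$

This proves (iii). ∎

### A.6. Proof of Proposition 4.1

Suppose that such a rule exists. Let $\kappa_t^f(E)$ be the probability that the first enrolled covariate lies in $E$, given $T=t$ and candidate density $f$. As in (A.1), exactness and uniqueness of Laplace transforms imply

$$
\kappa_t^f(E)=c_t^f(E):=\frac{\{(1_Ef)*f^{*(n-1)}\}(t)}{f^{*n}(t)}
\quad\text{for almost every }t\in(0,n). \tag{A.6}
$$

The function $c_t^f(E)$ is continuous on $(0,n)$.

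Let $f_0$ be the uniform density. Since the rule stops almost surely, there is an integer $L$ for which

$$
\mathcal T=\{t\in(0,n):\Pr\nolimits_{f_0}(N>L\mid T=t)\le1/8\}
$$

has positive measure. Let $t_0\in(0,n)$ be a density point of $\mathcal T$. Choose an open interval $E\subset(0,1)$ around $t_0/n$ with $c_{t_0}^{f_0}(E)<1/8$.

Take a smooth, compactly supported density $\psi$ with $\psi(0)>0$, and put $\epsilon=1/(8L)$. Define

$$
f(x)=(1-\epsilon)f_0(x)+\frac\epsilon\eta\,\psi\Bigl(\frac{x-t_0/n}{\eta}\Bigr),
$$

with $\eta$ small enough that the second term is supported in $E$. The first $L$ candidates under $f$ and $f_0$ can be coupled to agree with probability at least $7/8$. Thus

$$
\kappa_t^f(E)\le\kappa_t^{f_0}(E)+1/4\qquad(t\in\mathcal T). \tag{A.7}
$$

On the other hand, $f\le1$ outside $E$, so

$$
1-c_{t_0}^f(E)\le\frac1{f^{*n}(t_0)}\le\frac{\eta}{\epsilon^n\psi^{*n}(0)}.
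$$

Choose $\eta$ to make this less than $1/8$. By continuity, $c_t^{f_0}(E)<1/8$ and $c_t^f(E)>7/8$ on a neighborhood of $t_0$. That neighborhood meets $\mathcal T$ in a set of positive measure, which contradicts (A.6) and (A.7). ∎
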